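# A Short Convergence Proof of the Proximal Fully Parallel Splitting Method for Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

The proximal fully parallel splitting method (PFPSM) of Sun, Liu, and Sun solves the penalized stable principal component pursuit problem by a parallel prediction step followed by a correction step. Their main theorem asserts global convergence when the relaxation factor $\eta$ lies in $(\sqrt3/2,2/\sqrt3)$. In this paper, we give a short, self-contained proof. The factor $\eta$ cancels from the correction step, the numerator of the step size becomes a sum of squares, and one inequality gives both the descent of the iterates and the optimality of their limit. With the original assumptions on all other parameters, the proof covers every $\eta>0$.

## 1. Introduction

Stable principal component pursuit separates a noisy, partly observed matrix $D\in\mathbb R^{p\times q}$ into a low-rank part and a sparse part [1–3]. Its penalized form is the three-block convex program

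$$
\min\ \theta_1(X_1)+\theta_2(X_2)+\theta_3(X_3)\quad\text{s.t.}\quad X_1+X_2+X_3=D, \tag{1}
$$

where

$$
\theta_1(X)=\|X\|_*,\qquad \theta_2(X)=\tau\|X\|_1,\qquad \theta_3(X)=\frac1{2\mu}\|P_\Omega(X)\|^2 .
$$

Here $\tau,\mu>0$, and the three norms are the nuclear, entrywise $\ell_1$, and Frobenius norms. The projection $P_\Omega$ sets the entries outside the observed index set $\Omega$ to zero.

It is natural to minimize the augmented Lagrangian of a separable problem over all blocks in parallel, but this iteration can diverge [4]. A correction step restores convergence, as shown by He [5], Jiang and Yuan [6], and He, Hou, and Yuan [4]. Sun, Liu, and Sun [7] obtained PFPSM by adding proximal terms and a relaxation factor $\eta$ to the method of [4]. Their main result [7, Theorem 13] is that PFPSM converges to a primal-dual solution of (1) for $\eta\in(\sqrt3/2,2/\sqrt3)$. They leave the enlargement of this interval as a problem.

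The proof in [7] first rewrites (1) as a mixed variational inequality. It then bounds the step size by Young's inequality, derives a perturbed variational inequality for the predictor, extracts a descent direction, and estimates a profit function. For the profit estimate and the final passage to the limit, it refers to [4]. General theories of such correction steps have been developed by Latafat and Patrinos [8], Giselsson [9], and Bùi and Combettes [10]. They work with generalized resolvents in Hilbert space and identify the limit through the closed graph of a maximally monotone operator.

Our proof makes three simplifications.

1. We express the correction step through the constraint residual of the predictor. Then $\eta$ cancels identically, and no estimate involving it is needed.
2. The numerator of the step size becomes a sum of squares, so its positivity can be read off.
3. We compare the prediction steps at two arbitrary points. This one computation gives the descent inequality and also makes the correction direction continuous. Hence no variational inequality or closed-graph argument is needed to identify the limit.

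The tools themselves are classical. The closing argument is the usual one for Fejér monotone sequences [11, Chapter 5], as in [4, 8–10]. The two-point inequality is an analogue of the cocoercivity of the Yosida approximation, and its abstract form appears in [10] (see Remark 6). To our knowledge, the cancellation of $\eta$ in PFPSM has not been noted before. No convergence result from these works is used below.

Section 2 collects the elementary facts that we need. Section 3 states the method and proves its convergence. Section 4, which is not needed for that proof, treats constant step sizes and recovers the explicit estimate of [7]. Section 5 concludes the paper.

## 2. Preliminaries

We write $\langle A,B\rangle=\operatorname{Trace}(A^\top B)$, and $\|A\|_M^2=\langle A,MA\rangle$ for a symmetric positive semidefinite matrix $M$. A quadruple $W=(X_1,X_2,X_3,\Lambda)$ of $p\times q$ matrices is stacked into an element of $\mathcal W=\mathbb R^{4p\times q}$. Sums over $i$ or $j$ run from 1 to 3.

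We use two standard properties of a finite convex function $f$.

- If $h$ is convex and differentiable, then $X$ minimizes $f+h$ if and only if $-\nabla h(X)\in\partial f(X)$.
- The subdifferential is monotone: $\langle X-X',Y-Y'\rangle\ge0$ whenever $Y\in\partial f(X)$ and $Y'\in\partial f(X')$.

Let $\mathcal W^*$ be the set of primal-dual solutions of (1), that is, of all $W\in\mathcal W$ satisfying the KKT conditions

$$
\Lambda\in\partial\theta_i(X_i)\quad(i=1,2,3),\qquad \sum_iX_i=D. \tag{2}
$$

This is the solution set of [7], whose variational inequality is (2) with the definition of a subgradient written out. For completeness, we check that solutions exist.

**Lemma 1.** *The set $\mathcal W^*$ is nonempty.*

*Proof.* The function $\theta_1(X_1)+\theta_2(X_2)+\theta_3(D-X_1-X_2)$ is continuous and coercive, so it has a minimizer $(X_1,X_2)$. Put $X_3=D-X_1-X_2$ and $\Lambda=\nabla\theta_3(X_3)$. Optimality in $X_1$ and in $X_2$ gives (2). $\square$

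## 3. The Proximal Fully Parallel Splitting Method and Its Convergence

Fix $\beta>0$, $\eta>0$, and symmetric positive semidefinite matrices $R_1,R_2,R_3\in\mathbb R^{p\times p}$. Set

$$
H_i=\beta I_p+R_i,\qquad G=\operatorname{diag}\{H_1,H_2,H_3,I_p/(\eta\beta)\},
$$

$$
\mathcal L_\beta(W)=\sum_i\theta_i(X_i)-\Big\langle\Lambda,\sum_iX_i-D\Big\rangle+\frac\beta2\Big\|\sum_iX_i-D\Big\|^2 .
$$

*Algorithm 2* (PFPSM [7]).

*Step 0.* Choose $\gamma\in(0,2)$, a symmetric positive definite matrix $Q\in\mathbb R^{4p\times4p}$, and $W^0\in\mathcal W$. Repeat Steps 1 and 2 for $k=0,1,\dots$.

*Step 1* (prediction). For each $i$, let $\widetilde X_i^k$ minimize $\mathcal L_\beta+\frac12\|X_i-X_i^k\|_{R_i}^2$ over $X_i$, with all other variables fixed at their values in $W^k$. Complete $\widetilde W^k$ by

$$
\widetilde\Lambda^k=\Lambda^k-\eta\beta\Big(\sum_i\widetilde X_i^k-D\Big).
$$

*Step 2* (correction). If $\widetilde W^k=W^k$, set $W^{k+1}=W^k$. Otherwise set

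$$
W^{k+1}=W^k-\gamma\alpha_kQ^{-1}G(W^k-\widetilde W^k),\qquad
\alpha_k=\frac{\varphi(W^k,\widetilde W^k)}{\|Q^{-1}G(W^k-\widetilde W^k)\|_Q^2}, \tag{3}
$$

where

$$
\varphi(W,\widetilde W)=\|W-\widetilde W\|_G^2+\frac1\eta\Big\langle\Lambda-\widetilde\Lambda,\sum_i(X_i-\widetilde X_i)\Big\rangle+\frac{1-\eta}{\eta^2\beta}\|\Lambda-\widetilde\Lambda\|^2. \tag{4}
$$

*Remark 3.* In practice, the method stops once every block of $W^k-\widetilde W^k$ has norm below a tolerance $\varepsilon>0$. As in [7], convergence refers to the infinite sequence generated without this test.

We first remove $\eta$. For any $W\in\mathcal W$, let $\widetilde W$ be its predictor, which exists and is unique because the subproblems are strongly convex. Put

$$
d_i=X_i-\widetilde X_i,\qquad r=\sum_i\widetilde X_i-D .
$$

Since $\Lambda-\widetilde\Lambda=\eta\beta r$, we have

$$
g(W):=G(W-\widetilde W)=(H_1d_1,H_2d_2,H_3d_3,r). \tag{5}
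$$

In (4), the coefficient of $\|r\|^2$ is $\eta\beta+(1-\eta)\beta=\beta$. Thus $\varphi(W,\widetilde W)=\Phi(g(W))$, where

$$
\begin{aligned}
\Phi(H_1d_1,H_2d_2,H_3d_3,r)&:=\sum_i\|d_i\|_{H_i}^2+\beta\Big\langle r,\ r+\sum_id_i\Big\rangle\\
&=\sum_i\|d_i\|_{R_i}^2+\beta\sum_i\Big\|d_i+\frac r2\Big\|^2+\frac\beta4\|r\|^2 .
\end{aligned} \tag{6}
$$

As the $H_i$ are invertible, (6) defines a quadratic form on all of $\mathcal W$. Its second line shows that this form is positive definite. Since $\mathcal W$ has finite dimension, there is $c>0$ such that

$$
\Phi(V)\ge c\|V\|_{Q^{-1}}^2\qquad\text{for all }V\in\mathcal W. \tag{7}
$$

The next lemma contains all that we need about the prediction step.

**Lemma 4.** *The map $g$ is continuous, its zero set is $\mathcal W^*$, and*

$$
\langle W-W',\,g(W)-g(W')\rangle\ge\Phi\big(g(W)-g(W')\big)\qquad\text{for all }W,W'\in\mathcal W. \tag{8}
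$$

*Proof.* The minimizer $\widetilde X_i$ is characterized by

$$
Y_i:=\Lambda-\beta\Big(\sum_jX_j-D\Big)+H_i(X_i-\widetilde X_i)\in\partial\theta_i(\widetilde X_i). \tag{9}
$$

By (5), $g(W)=0$ means that $\widetilde X_i=X_i$ for all $i$ and $\sum_iX_i=D$. By (9), this is equivalent to (2).

Let $\Delta$ denote the value of a quantity at $W$ minus its value at $W'$. We have $Y_i=\Lambda-\beta(r+\sum_jd_j)+H_id_i$ and $\sum_i\Delta\widetilde X_i=\Delta r$. Monotonicity of the subdifferentials therefore gives

$$
\begin{aligned}
0&\le\sum_i\langle\Delta\widetilde X_i,\Delta Y_i\rangle\\
&=\Big\langle\Delta r,\ \Delta\Lambda-\beta\Big(\Delta r+\sum_j\Delta d_j\Big)\Big\rangle+\sum_i\langle\Delta X_i-\Delta d_i,\ H_i\Delta d_i\rangle\\
&=\langle\Delta W,\Delta g\rangle-\Phi(\Delta g),
\end{aligned}
$$

which is (8). Finally, (7), (8), and the Cauchy–Schwarz inequality give $c\|\Delta g\|_{Q^{-1}}\le\|\Delta W\|_Q$, so $g$ is continuous. $\square$

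**Theorem 5.** *Let $\beta>0$, $\eta>0$, and $\gamma\in(0,2)$. Let the $R_i$ be symmetric positive semidefinite and $Q$ symmetric positive definite. For every $W^0$, the sequence $\{W^k\}$ generated by PFPSM converges to some $W^\infty\in\mathcal W^*$.*

*Proof.* Write $g^k=g(W^k)$. If some $g^k=0$, then $W^k\in\mathcal W^*$ and the sequence stays there. Otherwise, (3) and (7) give

$$
W^{k+1}=W^k-\gamma\alpha_kQ^{-1}g^k,\qquad \alpha_k=\frac{\Phi(g^k)}{\|g^k\|_{Q^{-1}}^2}\ge c. \tag{10}
$$

For any $W^*\in\mathcal W^*$, (8) gives $\langle W^k-W^*,g^k\rangle\ge\Phi(g^k)=\alpha_k\|g^k\|_{Q^{-1}}^2$. Hence

$$
\begin{aligned}
\|W^{k+1}-W^*\|_Q^2&=\|W^k-W^*\|_Q^2-2\gamma\alpha_k\langle W^k-W^*,g^k\rangle+\gamma^2\alpha_k^2\|g^k\|_{Q^{-1}}^2\\
&\le\|W^k-W^*\|_Q^2-\gamma(2-\gamma)\alpha_k^2\|g^k\|_{Q^{-1}}^2 .
\end{aligned} \tag{11}
$$

Since $\mathcal W^*\ne\emptyset$ and $\alpha_k\ge c$, it follows that $\{W^k\}$ is bounded and $g^k\to0$. Let $W^\infty$ be a cluster point. By continuity $g(W^\infty)=0$, so $W^\infty\in\mathcal W^*$. By (11) with $W^*=W^\infty$, the sequence $\|W^k-W^\infty\|_Q$ is nonincreasing. It tends to zero along a subsequence, and therefore tends to zero. $\square$

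For $\eta\in(\sqrt3/2,2/\sqrt3)$, this is Theorem 13 of [7]. Since $W^k-\widetilde W^k=G^{-1}g^k\to0$, the test in Remark 3 is also met after finitely many iterations.

*Remark 6.* Inequality (8) is a concrete instance of the warped resolvent inequality [10, Proposition 3.10(iii)]. The operator is the KKT operator of (1), and the kernel is

$$
W\mapsto\Big(H_1X_1,\ H_2X_2,\ H_3X_3,\ \Lambda/\beta-\sum_iX_i\Big).
$$

A similar inequality for consecutive iterates is used in [8] to obtain convergence rates. The shifted multiplier $\Lambda-\beta(\sum_jX_j-D)$ in (9) is also familiar from the prediction-correction literature; see [12, Section 3.2].

## 4. The Relaxation Factor and Constant Step Sizes

*Remark 7.* Neither $g$ nor $\Phi$ depends on $\eta$. By (10), when $Q$ and the other parameters are fixed, the sequence $\{W^k\}$ is the same for every $\eta>0$. The experiments in [7] take $Q=G$, so there $\eta$ affects the iterates only through the choice of metric.

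A variant of PFPSM with a constant step size is given in [7, Remark 12]. The same proof covers it.

**Corollary 8.** *Let $\beta,\eta,\gamma$, and the $R_i$ be as in Theorem 5, and let $t\in(0,1)$ satisfy*

$$
(1-t)(1-\eta t)\ge\tfrac34. \tag{12}
$$

*Then, for every $W^0$, the iteration $W^{k+1}=W^k-\gamma t(W^k-\widetilde W^k)$ converges to a point of $\mathcal W^*$.*

*Proof.* For $V=(H_1d_1,H_2d_2,H_3d_3,r)$, we have $\|V\|_{G^{-1}}^2=\sum_i\|d_i\|_{H_i}^2+\eta\beta\|r\|^2$. Completing squares gives

$$
\begin{aligned}
\Phi(V)-t\|V\|_{G^{-1}}^2={}&(1-t)\sum_i\Big(\|d_i\|_{R_i}^2+\beta\Big\|d_i+\frac r{2(1-t)}\Big\|^2\Big)\\
&+\beta\Big(1-\eta t-\frac3{4(1-t)}\Big)\|r\|^2\ \ge0 .
\end{aligned} \tag{13}
$$

By (8), $\langle W^k-W^*,g^k\rangle\ge t\|g^k\|_{G^{-1}}^2$ for every $W^*\in\mathcal W^*$. Thus (11) holds with $Q=G$ and $\alpha_k=t$, and the rest of the proof of Theorem 5 applies. $\square$

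For every $\eta>0$, all sufficiently small $t>0$ satisfy (12). For $\eta=1$, the admissible products $\gamma t$ fill $(0,2-\sqrt3)$, which is the three-block range of [4].

*Remark 9.* For $\eta\in(\sqrt3/2,2/\sqrt3)$, the constant used in [7] is

$$
c_0=\min\Big\{\frac{2\eta-\sqrt3}{2\eta},\ \frac{2-\sqrt3\eta}{2\eta}\Big\}\in(0,1).
$$

Since $1-c_0\ge\sqrt3/(2\eta)$ and $1-\eta c_0\ge\sqrt3\eta/2$, the value $t=c_0$ satisfies (12). Corollary 8 therefore includes the constant-step method of [7].

The explicit estimate for Algorithm 2 with general $Q$ follows as well. Put $E^k=W^k-\widetilde W^k$, so that $g^k=GE^k$. Then

$$
\Phi(g^k)\ge c_0\|E^k\|_G^2,\qquad \|g^k\|_{Q^{-1}}^2\le\frac{\|GQ^{-1}G\|}{\lambda_{\min}(G)}\|E^k\|_G^2,
$$

where the first bound is (13). Substituting these bounds and the formula for $\alpha_k$ into (11) yields

$$
\|W^{k+1}-W^*\|_Q^2\le\|W^k-W^*\|_Q^2-\frac{c_0^2\gamma(2-\gamma)\lambda_{\min}(G)}{\|GQ^{-1}G\|}\|E^k\|_G^2,
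$$

which is Theorem 11 of [7] with the same constant.

## 5. Conclusion

The global convergence of PFPSM follows from the sum of squares (6) and the two-point inequality (8). The proof allows all the proximal matrices, metrics, and starting points of the original theorem. It also answers the question in [7] about the range of the relaxation factor: every $\eta>0$ is admissible with the dynamic step size, and with a constant step size that satisfies (12). We have not addressed which metric $Q$, or which $\eta$ when $Q=G$, gives the fastest convergence.
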